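# BAIRE CLASSES OF MAJORANTS AND BOUNDEDNESS OF NONLINEAR OPERATORS AND FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Introduction.** J. Kolomý [1, Theorems 9, 9′, 11] proved boundedness theorems for operators $F$ on a normed space of the second category. Their main hypotheses are that $f=\|F\|$ satisfies

$$f(u+v)\le K\max(f(u),f(v))\tag{1}$$

and has, on some open set, a majorant with the Baire property. On a space of the first category every function has the Baire property, so a discontinuous linear functional is a counterexample. We determine what can remain of these theorems in an arbitrary normed space when (1) holds everywhere and the majorant is a Borel function.

Section 1 shows that they can break down at any prescribed Baire class $\alpha\ge1$ (Theorems 1, 2). In particular, every infinite-dimensional Banach space has a dense barrelled Borel subspace which carries a discontinuous linear functional of class $\alpha$, although every seminorm with a majorant of lower class is continuous. The automatic continuity of linear Gâteaux differentials [1, Remark 3] can likewise stop at any class (Corollary 2).

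Section 2 contains the main result. To a normed space we attach the set of pairs $(\alpha,K)$ such that every absolutely homogeneous $f$ satisfying (1) and having a majorant of class $\alpha$ is bounded. An extra value $K=\infty$ stands for the statement without homogeneity. This set is closed downwards, and we prove that there is no other restriction: *every downward closed set occurs for a dense barrelled Borel subspace of any given infinite-dimensional Banach space* (Th. 3). The dependence on $K$ is quite different for lower semicontinuous $f$, where all finite constants $K>2$ are equivalent (Proposition 4).

Earlier work is discussed in the remarks which close the two sections.

## 1. Linear mappings of a prescribed Baire class.

All spaces are real. We write $B_X$ for the closed unit ball of a normed space $X$, and $c_{00}$ for the finitely supported elements of $\ell_1$. A normed space is barrelled if every lower semicontinuous seminorm on it is continuous. An F-space $Y$ is a metric linear space with a complete invariant metric $|y-y'|_Y$.

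Continuous functions are of class $0$. Pointwise limits of sequences of functions of classes $<\alpha$ are of class $\alpha$. We use two classical facts.

- A real function on a metric space is of class $\alpha$ if and only if the preimages of open sets are $\Sigma^0_{\alpha+1}$ [2, §31].
- Let $\mathcal C$ be the Cantor set, $T$ a separable metric space and $1\le\beta<\omega_1$. There is a $\Pi^0_\beta$ set $U\subset\mathcal C\times T$ whose sections $U_z$ run through all $\Pi^0_\beta$ subsets of $T$ [3, Th. 22.3].

A functional $f:X\to[0,\infty)$ is called *quasi-subadditive* if (1) holds for some $K\ge1$ and all $u,v\in X$. If such an $f$ is bounded on $A$ and on $B$, it is bounded on $A+B$. Hence, if it is bounded on one ball, it is bounded on all balls, and we then call it *bounded*.

We say that $f$ has a *majorant of class* $\beta$ if $f\le g$ on a nonempty open set $M$, where $g:M\to\mathbb R$ is of class $\beta$. A *Borel majorant* is a majorant of some countable class. For quasi-subadditive $f$, a majorant of class $0$ gives boundedness at once. For $\beta\ge1$, a majorant of class $\beta$ exists if and only if

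$$X=\bigcup_{l=1}^\infty A_l,\quad\text{where each }A_l\text{ is }\Pi^0_\beta\text{ in }X\text{ and }\sup f(A_l)<\infty.\tag{2}$$

Indeed, given $g$, fix $u_0\in M$. The sets $\{x:u_0+x/k\in M,\ g(u_0+x/k)<n\}$, $k,n\in\mathbb N$, are $\Sigma^0_{\beta+1}$ and cover $X$, and $f$ is bounded on each of them. Conversely, given (2), put $g(x)=\sup f(A_l)$ for the least $l$ with $x\in A_l$. By (2), the existence of a majorant of class $\beta$ passes to restrictions to subspaces and to compositions with continuous linear mappings.

**Proposition 1.** *Let a normed space $X$ be complete in an invariant metric $\rho$ whose topology contains the norm topology. Then every quasi-subadditive $f$ with a Borel majorant is bounded on some $\rho$-neighbourhood of $0$.*

**Proof.** We work in $(X,\rho)$. One of the sets $A_l$ in (2) is residual in a nonempty open set $G$. For $x\in G+G$, both $A_l$ and $x-A_l$ are residual in the nonempty open set $G\cap(x-G)$, so $x\in A_l+A_l$. Thus $f$ is bounded on $G+G$ and on each translate of it. ∎

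We next define ideals $\mathcal I_\alpha$ on countable sets $S_\alpha$. Let $S_0$ be a point and $\mathcal I_0=\{\emptyset\}$. For $1\le\alpha<\omega_1$ fix ordinals $\alpha_1\le\alpha_2\le\dots$ with $\sup_m(\alpha_m+1)=\alpha$, and put

$$S_\alpha=\bigcup_m\{m\}\times S_{\alpha_m},\qquad
\mathcal I_\alpha=\{A\subset S_\alpha:\ \{m:A_{(m)}\notin\mathcal I_{\alpha_m}\}\text{ has asymptotic density }0\}.$$

Here $A_{(m)}$ is the $m$-th section of $A$. By induction $\mathcal I_\alpha$ is a proper Borel ideal. For $\alpha\ge1$ it contains all finite sets. We write $y=\mathcal I_\alpha\text{-}\lim y_s$ if $\{s:|y_s-y|\ge\varepsilon\}\in\mathcal I_\alpha$ for every $\varepsilon>0$.

**Proposition 2.** (a) *Let $\nu:\mathcal I_\alpha\to[0,\infty)$ be nondecreasing, and suppose $\nu(A\cup B)\le K\max(\nu(A),\nu(B))$ for some $K$ and all $A,B\in\mathcal I_\alpha$. Then $\nu$ is bounded.*

(b) *A real function on a metric space is of class $\alpha$ if and only if it is a pointwise $\mathcal I_\alpha$-limit of continuous functions.*

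**Proof.** (a) We first prove the same assertion for the ideal of subsets of $\mathbb N$ of density zero. Suppose $\nu$ is unbounded on it. Divide $\mathbb N$ into $[1,2^k]$ and the parts above $2^k$ of the residue classes modulo $2^k$. One of the latter parts contains a set $A^k$ of density zero with $\nu(A^k)>k$. For every $n$, the set $A^k\cap[1,n]$ has at most $2^{-k}n$ elements. Hence $\bigcup_kA^k$ has density zero, while $\nu(\bigcup_kA^k)>k$ for all $k$. This is impossible.

Now use induction on $\alpha$, the case $\alpha=0$ being trivial. Let $\mathcal P$ consist of the sets $A$ with $A_{(m)}\in\mathcal I_{\alpha_m}$ for all $m$. For some $k$, the function $\nu$ is bounded on the members of $\mathcal P$ whose first $k$ sections are empty. Otherwise we could choose such members $A^k$ with $\nu(A^k)>k$, and their union would belong to $\mathcal P$. Applying the induction hypothesis to the first $k$ sections, we see that $\nu$ is bounded on $\mathcal P$.

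By the first paragraph, $\nu$ is also bounded on the sets $\bigcup_{m\in N}\{m\}\times S_{\alpha_m}$ with $N$ of density zero. Every member of $\mathcal I_\alpha$ is the union of such a set and a member of $\mathcal P$.

(b) Let $h$ be of class $\alpha\ge1$. After repeating terms of an approximating sequence and inserting initial zeros, we have $h=\lim h_m$ with $h_m$ of class $\alpha_m$. By induction $h_m=\mathcal I_{\alpha_m}\text{-}\lim_s h_{m,s}$ with $h_{m,s}$ continuous. Then $h=\mathcal I_\alpha\text{-}\lim h_{m,s}$.

For the converse, given continuous functions $h_s$, $s\in S_\alpha$, put

$$N=\{x:\{s:h_s(x)\ge0\}\in\mathcal I_\alpha\},\qquad P=\{x:\{s:h_s(x)\le0\}\in\mathcal I_\alpha\}.$$

We claim that some $\Sigma^0_{\alpha+1}$ set contains $N$ and misses $P$. Applying this to $-h_s$ and taking the complement, one also gets a $\Pi^0_{\alpha+1}$ set with the same property.

For $\alpha=0$ the set $N$ is open. For $\alpha\ge1$, induction gives a separating set $C_m\in\Pi^0_{\alpha_m+1}\subset\Pi^0_\alpha$ for the $m$-th section of the family. The set

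$$\bigcup_k\bigcap_{n\ge k}\{x:\ x\in C_m\text{ for more than half of the }m\le n\}$$

is $\Sigma^0_{\alpha+1}$, contains $N$ and misses $P$. This proves the claim.

If $h=\mathcal I_\alpha\text{-}\lim h_s$, the claim applied to $h_s-r$ gives a $\Sigma^0_{\alpha+1}$ set between $\{h<r\}$ and $\{h\le r\}$. Taking the union over rational $r<t$, we find that $\{h<t\}$ is $\Sigma^0_{\alpha+1}$. The same applies to $-h$, so $h$ is of class $\alpha$. ∎

**Theorem 1.** *Let $Y$ be a separable F-space and $1\le\alpha<\omega_1$. There exist a Borel linear subspace $Z$ of $\ell_1$ containing $c_{00}$ and a linear mapping $\Phi:Z\to Y$ vanishing on $c_{00}$ such that:*

(a) *$\Phi(B_Z)=Y$, and $h\circ\Phi$ is of class $\alpha$ for every continuous $h:Y\to\mathbb R$.*

(b) *For every quasi-subadditive $f$ on $Z$ with a Borel majorant there is $\delta>0$ such that $f$ is bounded on $\{u\in B_Z:|\Phi u|_Y<\delta\}$.*

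(c) *Every quasi-subadditive $f$ on $Z$ with a majorant of class $<\alpha$ is bounded.*

**Proof.** Identify $S_\alpha$ with $\mathbb N$ and write $\mathcal I=\mathcal I_\alpha$. Arrange the unit vectors of $\ell_1$ in rows $e_{n,1},\dots,e_{n,n}$, $n\in\mathbb N$. Let $(y_i)$ be dense in $Y$, and put

$$T_nu=4^n\sum_{i\le n}u_{n,i}\,y_i,\qquad \Phi u=\mathcal I\text{-}\lim T_nu.\tag{3}$$

Let $Z$ be the subspace of $\ell_1$ on which this limit exists. Clearly $c_{00}\subset\ker\Phi$. Moreover, $u\in Z$ if and only if

$$\text{for every }k\text{ there is }i\text{ with }\{n:|T_nu-y_i|_Y>1/k\}\in\mathcal I.\tag{4}$$

Indeed, since $\mathcal I$ is proper, the points $y_i$ chosen in (4) for $k=1,2,\dots$ form a Cauchy sequence, and its limit is $\Phi u$. By (4), $Z$ is Borel.

(a) Given $y\in Y$, choose $i(n)\le n$ with $y_{i(n)}\to y$. The vector $u=\sum_n4^{-n}e_{n,i(n)}$ has norm $1/3$, and $\Phi u=y$. The second assertion follows from Proposition 2(b), since $h\circ\Phi=\mathcal I\text{-}\lim h\circ T_n$.

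(b) Put $\rho(u)=\|u\|+\sup_n\min(1,|T_nu|_Y)$. A $\rho$-Cauchy sequence $(u^j)$ in $Z$ converges in $\ell_1$ to some $u$, and $T_nu^j\to T_nu$ uniformly in $n$. Therefore $u$ satisfies (4), and $Z$ is $\rho$-complete. By Proposition 1, $f$ is bounded on $\{\rho\le2\delta\}$ for some $\delta>0$.

For $A\subset\mathbb N$ let $u|A$ be the part of $u$ in the rows $n\in A$. If $A\in\mathcal I$, then $\{u\in\ell_1:u=u|A\}$ is a Banach space contained in $Z$. By Proposition 1, the supremum $\nu(A)$ of $f$ on its unit ball is finite. By (1), Proposition 2(a) applies, so $\sup_{A\in\mathcal I}\nu(A)<\infty$.

Now let $u\in B_Z$ and $|\Phi u|_Y<\delta$. The set $\{n:|T_nu|_Y\ge\delta\}$ lies in $\mathcal I$. Adding finitely many indices to it, we obtain $A\in\mathcal I$ with $\|u-u|A\|\le\delta$. Then $\rho(u-u|A)\le2\delta$ and $f(u|A)\le\nu(A)$. This bounds $f(u)$ independently of $u$.

(c) Let (2) hold in $Z$ with $1\le\beta<\alpha$, and put $B=\frac12B_Z$. It suffices to find $l$ such that $\Phi(A_l\cap B)$ contains all the $y_i$. For then every $u\in B$ is a sum $v+(u-v)$ with $v\in A_l\cap B$ and $|\Phi(u-v)|_Y<\delta$, and (b) applies.

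Suppose instead that for every $l$ there is $i(l)$ with

$$y_{i(l)}\notin\Phi(A_l\cap B).\tag{5}$$

Let $U\subset\mathcal C\times(\mathbb N\times\mathcal C)$ be a universal $\Pi^0_\beta$ set. For $z\in\mathcal C$ put $g(z)=i(l)$, where $l$ is the least integer with $(z,l,z)\in U$. If there is no such integer, put $g(z)=1$. All preimages under $g$ are $\Sigma^0_{\beta+2}$, so $g$ is of class $\beta+1\le\alpha$.

By Proposition 2(b), $g=\mathcal I\text{-}\lim g_n$ with $g_n$ continuous. Choose locally constant integer-valued functions $g_n'$ on $\mathcal C$ with $|g_n'-g_n|\le2/3$, and put $j_n=\min(n,\max(1,g_n'))$. For each $z$ we have $\{n:j_n(z)\ne g(z)\}\in\mathcal I$. Hence

$$u(z)=\sum_n4^{-n}e_{n,j_n(z)}$$

defines a continuous mapping of $\mathcal C$ into $B$ with $\Phi u(z)=y_{g(z)}$.

The set $\{(l,z):u(z)\in A_l\}$ is $\Pi^0_\beta$, so it equals $U_{z_0}$ for some $z_0$. Let $l$ be least with $u(z_0)\in A_l$. Then $g(z_0)=i(l)$, and therefore $y_{i(l)}=\Phi u(z_0)\in\Phi(A_l\cap B)$. This contradicts (5). ∎

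The next proposition allows us to move such examples into any infinite-dimensional Banach space.

**Proposition 3.** *Let $E$ be an infinite-dimensional Banach space. There exist a dense Borel subspace $V\subset E$, a linear operator $J:\ell_1\to E$ with $\|J\|\le1$, and continuous functions $d_k:E\to\mathbb R$ such that:*

(a) *Every quasi-subadditive functional on $V$ with a Borel majorant is bounded.*

(b) *With $d=(d_k)_{k\in\mathbb N}$, we have $d(v+Ju)-u\in c_{00}$ for all $v\in V$ and $u\in\ell_1$.*

(c) *Let $Z$ be a Borel subspace of $\ell_1$ containing $c_{00}$. Then $X=V+JZ$ is a dense Borel subspace of $E$, of the first category in itself, and*

$$B_X\subset2B_V+J(B_Z).\tag{6}$$

*Every lower semicontinuous quasi-subadditive functional on $X$ is bounded. In particular, $X$ is barrelled.*

**Proof.** Choose a biorthogonal system $(b_{k,i},b^*_{k,i})$, $1\le i\le k<\infty$, in $E\times E^*$ with $\|b_{k,i}\|=1$. Let $P_kx=\sum_ib^*_{k,i}(x)b_{k,i}$ and $E_k=P_kE$. On $E_k$ let $\|\cdot\|_k$ be the sum of the absolute values of the coordinates. Choose a finite set $\Lambda_k\subset E_k$ which contains $b_{k,1},\dots,b_{k,k}$ and is a $2^{-k}$-net for $P_k(B_E)$ in $\|\cdot\|_k$.

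For $a\in E_k$ let $r_k(a)$ be the least number of elements of $\Lambda_k$ whose linear span contains $a$. The function $r_k$ is subadditive and unchanged by multiplication by nonzero scalars. The set $\{r_k\le j\}$ is a finite union of subspaces of dimension at most $j$. Hence $r_k$ is lower semicontinuous, and there is a unit vector $w_k\in E_k$ with $r_k(w_k)=k$. Put

$$V=\{x\in E:\ r_k(P_kx)/k\to0\},\qquad Ju=\sum_ku_kw_k.$$

Then $V$ is a Borel subspace containing every $E_k$, and thus $J(c_{00})$.

For $x\in B_E$ write

$$P_kx=\lambda_k+a_k,\qquad\lambda_k\in\Lambda_k,\quad\|a_k\|_k\le2^{-k}.\tag{7}$$

The vector $x-\sum_{k>m}a_k$ belongs to $V$ and is within $2^{-m}$ of $x$. So $V$ is dense.

(a) Put $s(x)=\sup_kr_k(P_kx)/k$. This function is subadditive and lower semicontinuous on $E$. If $(x^j)\subset V$ is Cauchy for $\|\cdot\|+s$ and $x$ is its limit in $E$, then $s(x-x^j)\to0$, and so $x\in V$. Thus $V$ is complete for $\|\cdot\|+s$.

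Let $f$ be as in (a). By Proposition 1 and the identity $s(x/n)=s(x)$, there is $\varepsilon>0$ such that $f$ is bounded on every norm-bounded subset of $W=\{x\in V:s(x)\le\varepsilon\}$. Fix an integer $m\ge2/\varepsilon$. By Proposition 1, $f$ is also bounded on the balls of $E_1+\dots+E_m$.

Let $x\in B_V$. Using (7), write

$$x=\sum_{k\le m}P_kx+x'+\sum_{k>m}a_k.$$

We have $P_kx'=0$ for $k\le m$ and $P_kx'=\lambda_k$ for $k>m$. Hence $x'\in W$, and $\|x'\|\le2+\|\sum_{k\le m}P_k\|$. Since $r_k(a_k)\le r_k(P_kx)+1=o(k)$, there is $n>m$ with $\sum_{k>n}a_k\in W\cap B_E$.

Split the remaining sum $\sum_{m<k\le n}a_k$ into $m$ vectors, by grouping its coordinates along the $b_{k,i}$ according to $i$ modulo $m$. Each of these vectors has norm at most $1$. Its component in $E_k$, $m<k\le n$, satisfies $r_k\le k/m+1\le\varepsilon k$, so the vector belongs to $W$. Thus $x$ is a sum of $m+3$ vectors from fixed sets on which $f$ is bounded.

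(b) Let $H_k=\{tw_k+a:\ t\in\mathbb R,\ r_k(a)<k/2\}$. Since $r_k(w_k)=k$, the number $t$ is determined by $tw_k+a$. The set $H_k$ is a finite union of subspaces, on each of which $t$ is linear. So $t$ is continuous on the closed set $H_k$. Extend it continuously to $E_k$, and let $d_k$ be the composition of this extension with $P_k$. For $v\in V$ and all large $k$, we have $P_k(v+Ju)=u_kw_k+P_kv\in H_k$ and $d_k(v+Ju)=u_k$.

(c) By (b), $x\in X$ if and only if $d(x)\in Z$ and $x-Jd(x)\in V$. On the Borel set $\{x:d(x)\in\ell_1\}$, both $d(x)$ and $x-Jd(x)$ are pointwise limits of continuous mappings. Hence $X$ is Borel. It is dense in $E$ and is covered by the closed nowhere dense sets $P_k^{-1}(H_k)$, $k\ge2$. Therefore it is of the first category in itself.

In a representation $x=v+Ju$ we may move any finitely supported part of $u$ into $v$. We can thus arrange $\|u\|\le1$, which gives (6).

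Finally, a lower semicontinuous quasi-subadditive $f$ on $X$ satisfies (2) with $\beta=1$. By (a) it is bounded on $B_V$, and hence on the closure $B_X$ of $B_V$ in $X$. ∎

**Theorem 2.** *Let $E$ be an infinite-dimensional Banach space, $Y$ a separable F-space and $1\le\alpha<\omega_1$. There exist a dense barrelled Borel subspace $X$ of $E$ and a linear mapping $\Psi:X\to Y$ such that assertions (a), (b), (c) of Theorem 1 hold with $X,\Psi$ in place of $Z,\Phi$.*

**Proof.** Take $Z,\Phi$ from Theorem 1. Put $X=V+JZ$ and $\Psi(v+Ju)=\Phi u$. By Proposition 3(b), $\Phi u=\Phi d(v+Ju)$, so $\Psi$ is well defined and linear. Also $\Psi(B_X)\supset\Phi(B_Z)=Y$.

Each $T_n$ in (3) depends on finitely many coordinates, so $T_n\circ d$ is continuous. Consequently $h\circ\Psi=\mathcal I\text{-}\lim h\circ T_n\circ d$ is of class $\alpha$. This proves (a).

For (b) and (c), apply Proposition 3(a) to $f|_V$ and Theorem 1 to $f\circ J$, and use (6). ∎

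**Corollary 1.** *Let $1\le\alpha<\omega_1$. Every infinite-dimensional Banach space has a dense barrelled Borel subspace $X$ with a discontinuous linear functional $\varphi$ of class $\alpha$ such that:*

(a) *every seminorm on $X$ with a majorant of class $<\alpha$ is continuous;*

(b) *the Borel linear functionals on $X$ are exactly the elements of $X^*+\mathbb R\varphi$.*

**Proof.** Take $Y=\mathbb R$ and $\varphi=\Psi$ in Theorem 2. Only (b) needs comment. A Borel linear functional $\psi$ is bounded on $B_X\cap\ker\varphi$. By the Hahn–Banach theorem it agrees on $\ker\varphi$ with some $x^*\in X^*$, and then $\psi-x^*$ is a multiple of $\varphi$. ∎

**Corollary 2.** *Let $0\le\alpha<\omega_1$. Every infinite-dimensional Banach space has a dense barrelled Borel subspace $X$ with the following properties. Every linear Gâteaux differential of a functional of class $<\alpha$ on $X$ is continuous. Some functional of class $\alpha$ on $X$ has a discontinuous linear Gâteaux differential at $0$.*

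**Proof.** Apply Corollary 1 with $\alpha+1$. If $f$ is of class $<\alpha$, its differential $h\mapsto\lim_nn(f(u_0+h/n)-f(u_0))$ is of class $\alpha$. It is therefore continuous whenever it is linear.

Write $\varphi=\lim g_n$, where $g_n$ is of class $\alpha$ and $|g_n|\le\sqrt n$. Let $\tau(t)=\max(0,1-|t|)$, and put

$$f(0)=0,\qquad f(x)=\sum_{n\ge1}\|x\|\,\tau(\|x\|^{-1}-n)\,g_n(x/\|x\|)\quad(x\ne0).$$

Each term vanishes near $0$ and is of class $\alpha$. At most two terms are nonzero at any point, and for $n\ge2$ the $n$-th term is bounded by $\sqrt n/(n-1)$. So the series converges uniformly, and $f$ is of class $\alpha$.

Let $\|h\|=1$ and $0<t\le1$. Then $f(th)/t$ is a convex combination of the numbers $g_n(h)$ with $|n-1/t|<1$. It tends to $\varphi(h)$ as $t\to0_+$. The same holds for $-h$, so $\varphi$ is the Gâteaux differential of $f$ at $0$. ∎

**Remark 1.** Since $X$ is barrelled, $X^*$ is closed under pointwise limits of sequences. Thus $\varphi$ cannot be reached from $X^*$ by iterating such limits, even when it is a pointwise limit of continuous nonlinear functionals.

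**Remarks.** Proposition 1 is the classical category argument of Banach [4] and Pettis [5], on which [1] also rests. The description of Baire classes by iterated filters is due to Katětov [6]; the general theory is in Debs and Saint Raymond [7]. Proposition 2(b) is a variant of it, and for the density ideal itself see [8]. We iterate the density ideal because Proposition 2(a) fails for the ideal of finite sets and for its iterates. The splitting into residue classes belongs to a line of arguments going back to Auerbach [9]. Such arguments were used for barrelled spaces by Drewnowski, Florencio and Paúl (see [10]). The construction of $d_k$ imitates unique decoding of an error-correcting code.

The study of Borel classes of linear subspaces goes back to Mazur and Sternbach [11]. Saint Raymond [12] constructed operator ranges of arbitrarily high class, and their exact classes are determined by Lupini [13]. Those spaces cannot serve in Corollary 1 for $\alpha\ge2$. By the open mapping theorem a nonclosed operator range is not barrelled, so it already carries a discontinuous seminorm of class $1$.

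## 2. The range of validity of the boundedness theorems.

Let $X$ be a normed space. For $2\le K<\infty$ denote by $Q_K(X)$ the set of all $f:X\to[0,\infty)$ which satisfy (1) with the constant $K$ and are absolutely homogeneous, that is, $f(\lambda u)=|\lambda|f(u)$. Smaller constants allow only $f=0$, and $Q_2(X)$ consists of the seminorms. Let $Q_\infty(X)$ be the set of all quasi-subadditive functionals, homogeneous or not.

Operators are covered by this notation. If $\|F\|$ satisfies (1) on $X$, then $\|F\|\in Q_\infty(X)$. If moreover $F\ne0$ and $\|F(\lambda u)\|=|\lambda|^\gamma\|F(u)\|$ with $\gamma>0$, as in [1, Th. 9], then $\|F\|^{1/\gamma}\in Q_{K^{1/\gamma}}(X)$.

Put $\Omega=\{(\alpha,K):1\le\alpha<\omega_1,\ 2\le K\le\infty\}$ and

$$R(X)=\{(\alpha,K)\in\Omega:\text{ every }f\in Q_K(X)\text{ with a majorant of class }\alpha\text{ is bounded}\}.$$

A set $D\subset\Omega$ is *downward closed* if together with $(\alpha,K)$ it contains every $(\beta,L)\in\Omega$ with $\beta\le\alpha$ and $L\le K$. By definition $R(X)$ is downward closed. By Proposition 1, $R(X)=\Omega$ for every Banach space $X$.

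**Theorem 3.** *Let $E$ be an infinite-dimensional Banach space and let $D\subset\Omega$. The following conditions are equivalent:*

(a) *$D$ is downward closed.*

(b) *$D=R(X)$ for some normed space $X$.*

(c) *$D=R(X)$ for some dense barrelled Borel subspace $X$ of $E$.*

*In (c) one can arrange that every lower semicontinuous quasi-subadditive functional on $X$ is bounded, and that for each $(\alpha,K)\in\Omega\setminus D$ some unbounded $f\in Q_K(X)$ is itself of class $\alpha$.*

**Proof.** The implications (c)⇒(b)⇒(a) are clear. We prove (a)⇒(c) in three steps.

*Step 1.* Fix $(\alpha,K)\in\Omega$ and put

$$\Omega_{\alpha,K}=\{(\beta,L)\in\Omega:\beta\ge\alpha,\ L\ge K\}.$$

We construct a subspace $Z$ of $\ell_1$ with $R(Z)=\Omega\setminus\Omega_{\alpha,K}$.

If $K<\infty$, define $p\in(0,1]$ by $K^p=2$ and put $\theta(t)=t^p$. If $K=\infty$, put $\theta(t)=\log(1+t)$. Let $Y$ be the separable F-space of classes of measurable functions on $[0,1]$ with

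$$|y|_Y=\int_0^1\theta(|y(t)|)\,dt<\infty.$$

Take $Z,\Phi$ from Theorem 1 for $Y$ and $\alpha$. The functional

$$u\mapsto|\Phi u|_Y^{1/p}\quad(K<\infty),\qquad u\mapsto|\Phi u|_Y\quad(K=\infty)\tag{8}$$

belongs to $Q_K(Z)$. By Theorem 1(a) it is of class $\alpha$ and unbounded. So $R(Z)$ misses $\Omega_{\alpha,K}$. By Theorem 1(c), $R(Z)$ contains all $(\beta,L)\in\Omega$ with $\beta<\alpha$.

It remains to show that every $f\in Q_L(Z)$ with $L<K$ and with a Borel majorant is bounded. Replacing $f$ by $\max(f,\|\cdot\|)$, we may assume $f\ge\|\cdot\|$. Define

$$q(y)=\inf\{f(u):\Phi u=y\},\qquad y\in Y.$$

This functional is absolutely homogeneous and satisfies (1) with the constant $L$. By Theorem 1(b), there are $c,\delta>0$ such that $f(u)\le c$ whenever $u\in B_Z$ and $|\Phi u|_Y<\delta$. Since $\Phi(B_Z)=Y$, we get $q(y)\le c$ for $|y|_Y<\delta$.

Choose a real number $\mu$ with $L<\mu<K$, and let $y\in Y$. Then

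$$2^{-k}|\mu^ky|_Y\to0.$$

For $K<\infty$ this holds because $\mu^p<2$. For $K=\infty$ it holds because $|\mu^ky|_Y\le k\log\mu+|y|_Y$.

By dividing $[0,1]$ into suitable intervals, write $\mu^ky$ as a sum of $2^k$ functions, each with F-norm $2^{-k}|\mu^ky|_Y$. For large $k$ this F-norm is less than $\delta$. Adding the functions in pairs in $k$ rounds, we obtain $\mu^kq(y)\le L^kc$. Hence $q=0$.

Consequently, for each $u\in B_Z$ there is $v\in Z$ with $\Phi v=\Phi u$ and $\|v\|\le f(v)\le1$. Then $(u-v)/2\in B_Z\cap\ker\Phi$, so $f(u)\le L\max(1,2c)$. This completes Step 1.

*Step 2.* Let $D\ne\Omega$ be downward closed. We show that

$$\Omega\setminus D=\bigcup_{j=1}^\infty\Omega_{\gamma_j,K_j}\tag{9}$$

for some sequence of pairs $(\gamma_j,K_j)$, with repetitions allowed.

For each $K$ which occurs in a pair of $\Omega\setminus D$, let $a(K)$ be the least $\alpha$ with $(\alpha,K)\in\Omega\setminus D$. The function $a$ is nonincreasing. Choosing one point in each of its level sets gives a strictly decreasing well-ordered family in $[2,\infty]$. Such a family is countable, so $a$ has countable range.

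For each value $\gamma$ of $a$, choose a countable subset of $a^{-1}(\gamma)$ which has an element less than or equal to any given element of $a^{-1}(\gamma)$. The pairs $(\gamma,K)$ with $K$ in these subsets satisfy (9).

*Step 3.* If $D=\Omega$, put $Z=\ell_1$. Otherwise let $Z_j,\Phi_j$ be given by Step 1 for $(\gamma_j,K_j)$, and put

$$Z=\Big\{u=(u^j)_{j\in\mathbb N}:\ u^j\in Z_j,\ \|u\|=\sum_j\|u^j\|<\infty\Big\}.$$

After renumbering the coordinates, $Z$ is a Borel subspace of $\ell_1$ containing $c_{00}$.

We check that $D\subset R(Z)$. This is clear when $Z=\ell_1$. In the other case $Z$ is complete for

$$\rho(u)=\|u\|+\sum_{j:\,u^j\ne0}2^{-j},$$

because a $\rho$-Cauchy sequence converges in $\ell_1$ and is eventually constant in each component.

Let $(\beta,L)\in D$, and let $f\in Q_L(Z)$ have a majorant of class $\beta$. By Proposition 1 there is $m$ such that the restriction of $f$ to $\{u:u^1=\dots=u^m=0\}$ is bounded. By (9) and Step 1, its restrictions to $Z_1,\dots,Z_m$ are bounded as well. Hence $f$ is bounded.

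Now let $X=V+JZ\subset E$ be as in Proposition 3. It is a dense barrelled Borel subspace on which all lower semicontinuous quasi-subadditive functionals are bounded. From Proposition 3(a) and (6) we get $R(X)\supset R(Z)\supset D$. This finishes the case $D=\Omega$.

If $D\ne\Omega$, put $\Psi_j(v+Ju)=\Phi_j(u^j)$. As in the proof of Theorem 2, $\Psi_j$ is a well-defined linear mapping which sends $B_X$ onto the corresponding F-space, and its compositions with continuous real functions are of class $\gamma_j$. Formula (8), with $\Psi_j$ in place of $\Phi$, gives an unbounded member of $Q_{K_j}(X)$ of class $\gamma_j$. By (9), this proves $R(X)=D$ and the last assertion of the theorem. ∎

**Corollary 3.** *Let $2\le K_0<\infty$. For each of the following properties, every infinite-dimensional Banach space has a dense barrelled Borel subspace $X$ with that property.*

(a) *Every $f\in Q_{K_0}(X)$ with a Borel majorant is bounded, but for every $K>K_0$ some $f\in Q_K(X)$ of class $1$ is unbounded.*

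(b) *Every absolutely homogeneous quasi-subadditive functional with a Borel majorant is bounded, but some quasi-subadditive functional of class $1$ is unbounded.*

(c) *For each $n\in\mathbb N$, all members of $Q_K(X)$ with a majorant of class $n$ are bounded if and only if $K\le2+1/n$.*

**Proof.** Apply Theorem 3 to the subsets of $\Omega$ given, respectively, by $K\le K_0$, by $K<\infty$, and by $\alpha<\omega$, $K\le2+1/\alpha$. ∎

If $K_0>2$, the threshold in (a) has no counterpart for lower semicontinuous functionals.

**Proposition 4.** *Let $X$ be a normed space. Suppose that, for one finite $K>2$, every lower semicontinuous member of $Q_K(X)$ is bounded. Then the same is true of $Q_L(X)$ for every finite $L\ge2$.*

**Proof.** Let $f\in Q_L(X)$ be lower semicontinuous. We may assume $f\ge\|\cdot\|$. Define $p<1$ by $K^p=2$. Let $C$ be the closure of the set of finite sums $\sum t_ia_i$ with $f(a_i)\le1$ and $\sum|t_i|^p\le1$. The set $C$ is closed, balanced and absorbing, and $C+C\subset KC$. Its Minkowski functional is a lower semicontinuous member of $Q_K(X)$. Hence $C\supset rB_X$ for some $r>0$.

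If the $|t_i|$ are arranged in decreasing order, then $\sum_{i>m}|t_i|\le m^{1-1/p}$. Choose $m$ with $m^{1-1/p}<r/L$, and put $c=L^m/r$. Approximating $rx$ by a sum as above and keeping its first $m$ terms, we see that every $x\in B_X$ is within $1/L$ of a vector $b$ with $f(b)\le c$.

Iteration gives $x=\sum_{j\ge0}L^{-j}b_j$ with $f(b_j)\le c$. For every $s\in X$ we have $f(b_j+s/L)\le\max(Lc,f(s))$. Therefore $f\le Lc$ on all partial sums, and lower semicontinuity gives $f(x)\le Lc$. ∎

**Remarks.** The closest earlier results concern either all Borel classes at once or lower semicontinuous functionals. On ultrabornological spaces, the setting of Schwartz's Borel graph theorem [14], every seminorm with a Borel majorant is continuous, as one sees by restricting it to Banach discs. Spaces of the first category with strong barrelledness properties are studied in [10] and by Valdivia [15]. For subadditive functions on metric groups, Bingham, Jabłońska, Jabłoński and Ostaszewski [16] weaken the assumptions on the set where the function is bounded. To our knowledge, neither the strict dependence on the class of the majorant nor the classification in Theorem 3 has appeared before.

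The proof that $q=0$ in Step 1 adapts Day's argument [17] that $L_p$, $p<1$, has no nonzero continuous linear functional. Proposition 4 is included for comparison. Its truncation and iteration come from the theory of envelopes of quasi-normed spaces; see Kalton [18] and Gordon and Kalton [19].

## References

[1] J. KOLOMÝ: Differentiability of convex functionals and boundedness of nonlinear operators and functionals. Comment. Math. Univ. Carolinae 10 (1969), 91–114.

[2] K. KURATOWSKI: Topology I. New York, Warszawa 1966.

[3] A. S. KECHRIS: Classical Descriptive Set Theory. Springer, New York 1995.

[4] S. BANACH: Théorie des opérations linéaires. Warszawa 1932.

[5] B. J. PETTIS: On continuity and openness of homomorphisms in topological groups. Ann. of Math. 52 (1950), 293–308.

[6] M. KATĚTOV: On descriptive classes of functions. Theory of Sets and Topology, Berlin 1972, 265–278.

[7] G. DEBS, J. SAINT RAYMOND: Filter descriptive classes of Borel functions. Fund. Math. 204 (2009), 189–213.

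[8] P. KOSTYRKO, T. ŠALÁT, W. WILCZYŃSKI: I-convergence. Real Anal. Exchange 26 (2000/01), 669–686.

[9] H. AUERBACH: Über die Vorzeichenverteilung in unendlichen Reihen. Studia Math. 2 (1930), 228–230.

[10] L. DREWNOWSKI: Barrelled spaces with Boolean rings of projections. Collect. Math. 48 (1997), 467–478.

[11] S. MAZUR, L. STERNBACH: Über die Borelschen Typen von linearen Mengen. Studia Math. 4 (1933), 48–53.

[12] J. SAINT RAYMOND: Espaces à modèle séparable. Ann. Inst. Fourier 26 (1976), no. 3, 211–256.

[13] M. LUPINI: Complexity classes of Polish subgroups. arXiv:2202.01965, version of November 2026.

[14] L. SCHWARTZ: Sur le théorème du graphe fermé. C. R. Acad. Sci. Paris Sér. A 263 (1966), 602–605.

[15] M. VALDIVIA: On certain barrelled normed spaces. Ann. Inst. Fourier 29 (1979), no. 3, 39–56.

[16] N. H. BINGHAM, E. JABŁOŃSKA, W. JABŁOŃSKI, A. J. OSTASZEWSKI: On subadditive functions upper bounded on a 'large' set. arXiv:1904.06567.

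[17] M. M. DAY: The spaces $L^p$ with $0<p<1$. Bull. Amer. Math. Soc. 46 (1940), 816–823.

[18] N. J. KALTON: Banach envelopes of non-locally convex spaces. Canad. J. Math. 38 (1986), 65–86.

[19] Y. GORDON, N. J. KALTON: Local structure theory for quasi-normed spaces. Bull. Sci. Math. 118 (1994), 441–453.
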